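\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\cDM}{{}_{\mathrm{c}}D^\alpha_-}
\newcommand{\cDP}{{}_{\mathrm{c}}D^\alpha_+}
\newcommand{\DM}{D^\alpha_-}
\newcommand{\DP}{D^\alpha_+}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title[Fractional Pontryagin's systems]{Fractional Pontryagin's systems
without linearised equation and without Gronwall's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an integral cost along a Caputo system of order $0<\alpha\le1$,
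with fixed initial state, free final state, unconstrained continuous controls,
and dynamics that are globally Lipschitz in the state. For $\CC^2$ data,
Bourdin proved that a control is a critical point of the cost if and only if
it satisfies the stationary equation of the fractional Pontryagin's system.
We give a half-page proof from two facts about the fractional integral:
Fubini's theorem, and a one-line bound in an exponentially weighted norm.
The data need only be $\CC^1$ in the state and the control, and the cost is
shown to be Fr\'echet differentiable. We also prove Bourdin's fractional
Noether's theorem, under its original symmetry, smoothness and convergence
assumptions, and we compute the value of the constant of motion.
\end{abstract}

\maketitle

\section*{Introduction}

Optimal control theory looks for the input of a dynamical system that
optimizes a given cost. Fractional calculus provides models for systems with
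memory \cite{KST,SKM}. For control problems governed by a fractional
differential equation, first-order optimality conditions were obtained with
Lagrange multipliers in \cite{Agrawal,FT,JP}. They form a \emph{fractional
Pontryagin's system}, which couples a left derivative of the state with a
right derivative of an adjoint variable.

In \cite{Bourdin}, Bourdin regards the cost as a function of the control
alone. Under a Lipschitz condition on the dynamics, he proves that its
critical points are exactly the controls that solve this system
\cite[Theorem~6 and Corollary~7]{Bourdin}. His proof differentiates the state
with respect to the control. It goes through a fractional Gronwall's lemma,
a stability estimate of order one, a linearised Cauchy problem, a stability
estimate of order two and a formula for the G\^ateaux derivative. The
solution of the linearised problem is then eliminated by duality. Nda\"irou
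and Torres \cite{NT} follow a similar plan for more general kernels. For the
maximum principle with constraints, which is not our subject, see \cite{BB}.

A second approach is the increment method, which goes back to Rozonoer
\cite{Rozonoer}. It writes the difference of two costs in terms of the
Hamiltonian, and then requires an estimate of the difference of the two
states. Its fractional versions, due to Yusubov and Mahmudov
\cite{YM23,YM24} and to Gasimov and Mahmudov \cite{GM}, are the works closest
to this one. They aim at maximum principles and higher-order conditions. The
estimate of the state, in \cite{GM} for instance, again rests on a fractional
Gronwall's inequality.

In this paper we prove Bourdin's theorem with neither a linearised equation
nor a Gronwall's lemma. We write the increment identity for the integral form
of the equations, where it is one application of Fubini's theorem. We measure
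the increment of the state in Bielecki's norm \cite{Bielecki}, where its
estimate is one subtraction. Neither device is new: in particular, weighted
norms are a standard way to solve fractional Cauchy problems
\cite{DK,Gomoyunov}. The simplification is that nothing else is required.
The inequality that defines the state and the adjoint variable, and is thus
used merely to state the theorem, is also the only estimate on fractional
operators in its proof. Second derivatives of the data disappear as well.

The paper is organized as follows. Section~\ref{sec1} contains the facts on
fractional operators that we use. Section~\ref{sec2} states the problem and
proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec3}, which is
independent of that proof, treats the other principal result of
\cite{Bourdin}, a Noether's theorem for solutions that admit a symmetry and
satisfy a smoothness and convergence condition. There we follow known ideas
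\cite{AKPS,BCG,FT}, but we prove the two steps that \cite{Bourdin} quotes from
elsewhere, and we identify the conserved value.

\section{Reminders on fractional calculus}\label{sec1}

We fix reals $a<b$, an order $0<\alpha\le1$, dimensions $d,m\ge1$ and a point
$A\in\R^d$. The Euclidean norm is written $\norm{\cdot}$ and the uniform norm
on $[a,b]$ is written $\norm{\cdot}_\infty$.

\subsection{The fractional operators}

For $g\in\CC^0([a,b],\R^d)$ and $\beta>0$, the Riemann--Liouville integrals
are
\[
I^\beta_-g(t)=\frac1{\Gamma(\beta)}\int_a^t(t-\tau)^{\beta-1}g(\tau)\,d\tau,
\qquad
I^\beta_+g(t)=\frac1{\Gamma(\beta)}\int_t^b(\tau-t)^{\beta-1}g(\tau)\,d\tau .
\]
They are continuous on $[a,b]$ and vanish at $a$ and at $b$ respectively.
With $I^0_\pm g=g$, Euler's Beta integral gives
$I^\beta_\pm I^\gamma_\pm=I^{\beta+\gamma}_\pm$ for all $\beta,\gamma\ge0$;
see \cite[\S2]{SKM}. The Riemann--Liouville and Caputo derivatives, when they
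exist, are
\[
\DM g=\frac d{dt}I^{1-\alpha}_-g,\quad
\DP g=-\frac d{dt}I^{1-\alpha}_+g,\quad
\cDM g=\DM\big(g-g(a)\big),\quad
\cDP g=\DP\big(g-g(b)\big).
\]
Left derivatives are taken on $]a,b]$ and right derivatives on $[a,b[$. The
reflection $t\mapsto a+b-t$ exchanges the left and right operators.

\subsection{Some properties of these operators}

For $\lambda>0$, Bielecki's norm is
$\norm{g}_\lambda=\max_{t\in[a,b]}e^{-\lambda(t-a)}\norm{g(t)}$. It satisfies
$\norm{g}_\lambda\le\norm{g}_\infty\le e^{\lambda(b-a)}\norm{g}_\lambda$.

\begin{property}\label{prop:two}
For all $g,\psi\in\CC^0([a,b],\R^d)$ and $\lambda>0$,
\begin{gather}
\int_a^b g\cdot I^\alpha_+\psi\,dt=\int_a^b I^\alpha_-g\cdot\psi\,dt,
\label{eq:fubini}\\
\lambda^\alpha\norm{I^\alpha_-g}_\lambda\le\norm{g}_\lambda .
\label{eq:weight}
\end{gather}
\end{property}

\begin{proof}
By Fubini's theorem, both sides of \eqref{eq:fubini} equal the integral of
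$(t-\tau)^{\alpha-1}g(\tau)\cdot\psi(t)/\Gamma(\alpha)$ over the triangle
$a<\tau<t<b$. For \eqref{eq:weight}, we have
\[
e^{-\lambda(t-a)}\norm{I^\alpha_-g(t)}
\le\frac{\norm{g}_\lambda}{\Gamma(\alpha)}
\int_0^\infty\sigma^{\alpha-1}e^{-\lambda\sigma}\,d\sigma
=\lambda^{-\alpha}\norm{g}_\lambda .\qedhere
\]
\end{proof}

The following classical theorem serves to define the state and the adjoint
variable.

\begin{theorem}[Cauchy--Lipschitz]\label{thm:cl}
Let $F\in\CC^0(\R^d\times[a,b],\R^d)$ be $K$-Lipschitz in its first variable.
A continuous function $g$ solves $\cDM g=F(g,t)$, $g(a)=A$, if and only if
\[
g=A+I^\alpha_-\big(F(g,t)\big).
\]
There is exactly one such function, and it is $\CC^1$ if $\alpha=1$. The same
holds for the right operators, with the value prescribed at $b$.
\end{theorem}

\begin{proof}
Put $\psi=F(g,t)$. Both formulations impose $g(a)=A$. The continuous function
$I^{1-\alpha}_-(g-A)$ then vanishes at $a$, so $\cDM g=\psi$ means that
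$I^{1-\alpha}_-(g-A)=I^1_-\psi=I^{1-\alpha}_-I^\alpha_-\psi$. The operator
$I^{1-\alpha}_-$ is injective, because $I^\alpha_-I^{1-\alpha}_-=I^1_-$ is.
This proves the equivalence.

Take $\lambda^\alpha=K+1$. By \eqref{eq:weight}, the map
$g\mapsto A+I^\alpha_-(F(g,t))$ is a contraction of ratio $K/(K+1)$ for
$\norm{\cdot}_\lambda$, so it has a unique fixed point in
$\CC^0([a,b],\R^d)$. If $\alpha=1$, this fixed point is a primitive of a
continuous function. The right version follows by reflection.
\end{proof}

\section{The fractional optimal control problem}\label{sec2}

\subsection{Setting of the problem}

Let $L(x,v,t)\in\R$ and $f(x,v,t)\in\R^d$ be defined on
$\R^d\times\R^m\times[a,b]$. In the rest of the paper we assume that:
\begin{itemize}
\item $L$, $f$ and their first partial derivatives in $x$ and $v$ exist and
are continuous;
\item there is $M\ge0$ such that
$\norm{f(x_1,v,t)-f(x_2,v,t)}\le M\norm{x_1-x_2}$ for all $x_1,x_2,v,t$.
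\end{itemize}
These are the assumptions of \cite{Bourdin}, except that $L$ and $f$ are
$\CC^2$ there. The \emph{Hamiltonian} is
\[
H(x,v,w,t)=L(x,v,t)+w\cdot f(x,v,t).
\]

A \emph{control} is a function $u\in\CC^0([a,b],\R^m)$. Its \emph{state}
$q^u$ and its \emph{adjoint variable} $p^u$ are the continuous solutions of
\begin{equation}\label{eq:cp}
\begin{cases}\cDM q=f(q,u,t),\\ q(a)=A,\end{cases}
\qquad\text{and}\qquad
\begin{cases}\cDP p=\dfrac{\partial H}{\partial x}(q^u,u,p,t),\\
p(b)=0.\end{cases}
\end{equation}
Theorem~\ref{thm:cl} applies to both problems, the second being affine in $p$
with continuous coefficients. The \emph{cost} is
\[
\LL^\alpha(u)=\int_a^bL(q^u,u,t)\,dt .
\]
The control $u$ is a \emph{critical point} of $\LL^\alpha$ if
$\varepsilon\mapsto\LL^\alpha(u+\varepsilon h)$ has derivative zero at
$\varepsilon=0$ for every control $h$.

\subsection{The main result and its proof}

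\begin{theorem}\label{thm:main}
For every control $u$, as $\norm{h}_\infty\to0$,
\begin{equation}\label{eq:gradient}
\LL^\alpha(u+h)-\LL^\alpha(u)
=\int_a^b\frac{\partial H}{\partial v}(q^u,u,p^u,t)\cdot h\,dt
+o\big(\norm{h}_\infty\big).
\end{equation}
In particular, $u$ is a critical point of $\LL^\alpha$ if and only if it
satisfies the stationary equation
\[
\frac{\partial H}{\partial v}(q^u,u,p^u,t)=0\quad\text{on }[a,b].
\]
\end{theorem}

\begin{proof}
Write $q=q^u$ and $p=p^u$, and let $H_x$, $H_v$ be the partial gradients of
$H$ evaluated along $(q,u,p,t)$. For a control $h$ with $\norm{h}_\infty\le1$,
put
\[
y=q^{u+h}-q,\qquad \delta=f(q+y,u+h,t)-f(q,u,t).
\]
In integral form, the problems \eqref{eq:cp} give
\[
y=I^\alpha_-\delta,\qquad p=I^\alpha_+H_x .
\]

Let $C$ bound the operator norm of $\frac{\partial f}{\partial v}(q(t),v,t)$
for $t\in[a,b]$ and $\norm{v-u(t)}\le1$. Changing first $x$ and then $v$, we
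get $\norm{\delta}\le M\norm{y}+C\norm{h}$ on $[a,b]$. With
$\lambda^\alpha=M+1$, inequality \eqref{eq:weight} gives
\[
(M+1)\norm{y}_\lambda\le\norm{\delta}_\lambda
\le M\norm{y}_\lambda+C\norm{h}_\infty .
\]
Subtracting $M\norm{y}_\lambda$, we obtain
$\norm{y}_\infty\le Ce^{\lambda(b-a)}\norm{h}_\infty$.

By \eqref{eq:fubini}, $\int_a^bp\cdot\delta\,dt=\int_a^bH_x\cdot y\,dt$.
Since $L=H-p\cdot f$, it follows that
\begin{equation}\label{eq:increment}
\LL^\alpha(u+h)-\LL^\alpha(u)
=\int_a^b\big[H(q+y,u+h,p,t)-H(q,u,p,t)-H_x\cdot y\big]\,dt .
\end{equation}
The gradient of $H$ in $(x,v)$ is uniformly continuous on compact sets. By the
mean value theorem, the bracket is therefore
$H_v\cdot h+o(\norm{y}_\infty+\norm{h}_\infty)$, uniformly in $t$. Together
with the bound on $y$, this proves \eqref{eq:gradient}.

Thus $u$ is critical if and only if $\int_a^bH_v\cdot h\,dt=0$ for every
control $h$. Taking $h=H_v$ shows that this is equivalent to $H_v=0$.
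\end{proof}

In the next statement, $[\alpha]$ is the integer part of $\alpha$.

\begin{corollary}\label{cor:ps}
The cost $\LL^\alpha$ has a critical point if and only if the fractional
Pontryagin's system
\begin{equation}\tag{PS$^\alpha$}\label{eq:ps}
\left\{
\begin{aligned}
&\cDM q=\frac{\partial H}{\partial w}(q,u,p,t),\qquad
\DP p=\frac{\partial H}{\partial x}(q,u,p,t),\\
&\frac{\partial H}{\partial v}(q,u,p,t)=0,\qquad q(a)=A,\qquad p(b)=0
\end{aligned}
\right.
\end{equation}
has a solution $(q,u,p)$ with $u$ continuous and
$q,p\in\CC^{[\alpha]}([a,b],\R^d)$. For any such solution, $u$ is a critical
point and $(q,p)=(q^u,p^u)$.
\end{corollary}

\begin{proof}
We have $\partial H/\partial w=f$, and $\DP p=\cDP p$ when $p(b)=0$. By
Theorem~\ref{thm:cl}, the two differential equations and the boundary
conditions say exactly that $(q,p)=(q^u,p^u)$, and these functions are
$\CC^{[\alpha]}$. The remaining equation is that of Theorem~\ref{thm:main}.
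\end{proof}

\subsection{Remark 1: the steps that have been removed}

The proof in \cite{Bourdin} replaces $y$ by the solution of a linearised
equation and must control the resulting error. Identity \eqref{eq:fubini}
applies just as well to the exact pair $(y,\delta)$, so this replacement is
unnecessary. What remains is to bound $y$. The fractional Gronwall's lemma
does so by iterating an integral inequality, computing the iterated kernels
and summing a Mittag-Leffler series. Here the inequality is used once, since
the weight makes the coefficient of $\norm{y}_\lambda$ larger on the left than
on the right. Formula \eqref{eq:increment} is Rozonoer's increment identity
in the present setting.

\subsection{Remark 2: the role of the kernel}

Once the equations are in integral form, the semigroup law is not used.
Replace $\sigma^{\alpha-1}/\Gamma(\alpha)$ in $I^\alpha_\pm$ by any
$k\in L^1(0,b-a)$, and define $q^u$ and $p^u$ by the integral equations. Then
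\eqref{eq:fubini} still holds. So does \eqref{eq:weight}, with
$\lambda^{-\alpha}$ replaced by
$\int_0^{b-a}|k(\sigma)|e^{-\lambda\sigma}d\sigma$, which tends to $0$ as
$\lambda\to\infty$. Theorem~\ref{thm:main} therefore holds for these Volterra
equations, with the same proof and $\lambda$ large enough.

\section{The fractional Noether's theorem}\label{sec3}

Let $\phi_1(s,\cdot)$, $\phi_2(s,\cdot)$, $\phi_3(s,\cdot)$, $s\in\R$, be
one-parameter groups of diffeomorphisms of $\R^d$, $\R^m$, $\R^d$. We use only
that each $\phi_i$ is $\CC^2$ and that $\phi_i(0,\cdot)$ is the identity. For
a solution $(q,u,p)$ of \eqref{eq:ps}, we put
\[
q_s=\phi_1(s,q),\qquad u_s=\phi_2(s,u),\qquad p_s=\phi_3(s,p),\qquad
g=\frac{\partial\phi_1}{\partial s}(0,q).
\]

\begin{definition}
The Hamiltonian is \emph{invariant along} $(q,u,p)$ if, for every $s$, the
derivative $\cDM q_s$ exists on $]a,b]$ and
\begin{equation}\label{eq:invariance}
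H(q_s,u_s,p_s,t)-p_s\cdot\cDM q_s=H(q,u,p,t)-p\cdot\cDM q .
\end{equation}
\end{definition}

A symmetry in the sense of \cite{Bourdin} is invariance along every solution.
The next theorem therefore contains \cite[Theorem~14]{Bourdin}.

\begin{theorem}\label{thm:noether}
Let $H$ be invariant along a solution $(q,u,p)$ of \eqref{eq:ps}. Assume
Condition {\rm(C)} of \cite{Bourdin}: the functions $g$ and $p$ are
$\CC^\infty$ on $[a,b]$, and the sequences
$I^{n-\alpha}_-\big(g-g(a)\big)\cdot p^{(n)}$ and
$g^{(n)}\cdot I^{n-\alpha}_+p$ tend uniformly to $0$. Then, for every
$t\in[a,b]$,
\[
\sum_{r=0}^\infty\Big[(-1)^rI^{r+1-\alpha}_-\big(g-g(a)\big)\cdot p^{(r)}
+g^{(r)}\cdot I^{r+1-\alpha}_+p\Big](t)=\int_a^bg\cdot\DP p\,d\tau .
\]
In particular, the sum of the series has derivative zero.
\end{theorem}

\begin{proof}
Let $G_0=I^{1-\alpha}_-\dot g$ and $P_0=\DP p=H_x$; both are continuous on
$[a,b]$. Since $g-g(a)=I^1_-\dot g$ and $p=I^\alpha_+P_0$, we have for $r\ge1$
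\[
G_r:=I^r_-G_0=I^{r-\alpha}_-\big(g-g(a)\big),\qquad
P_r:=I^r_+P_0=I^{r-\alpha}_+p .
\]
Integrating by parts $n$ times gives
\begin{align*}
\int_a^tG_0\cdot p\,d\tau
&=\sum_{r<n}(-1)^r\big(G_{r+1}\cdot p^{(r)}\big)(t)
+(-1)^n\int_a^tG_n\cdot p^{(n)}\,d\tau,\\
\int_t^bg\cdot P_0\,d\tau
&=\sum_{r<n}\big(g^{(r)}\cdot P_{r+1}\big)(t)
+\int_t^bg^{(n)}\cdot P_n\,d\tau .
\end{align*}
By (C), the two remainders tend to $0$. The series thus converges to
$\int_a^tG_0\cdot p\,d\tau+\int_t^bg\cdot P_0\,d\tau$, and it suffices to
prove that
\begin{equation}\label{eq:infinitesimal}
\int_a^tG_0\cdot p\,d\tau=\int_a^tg\cdot P_0\,d\tau .
\end{equation}

Formally this is the derivative of \eqref{eq:invariance} in $s$. We integrate
in $t$ first, so that $\partial/\partial s$ need not be exchanged with $\cDM$.
Let $J_s=I^{1-\alpha}_-\big(q_s-q_s(a)\big)$, so that $J_s(a)=0$ and
$\dot J_s=\cDM q_s$ on $]a,b]$. The right side of \eqref{eq:invariance} equals
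$L(q,u,t)$, hence
\[
(p_s\cdot J_s)(t)
=\int_a^t\big[\dot p_s\cdot J_s+H(q_s,u_s,p_s,\tau)-L(q,u,\tau)\big]\,d\tau .
\]
Each of $q_s$, $u_s$, $p_s$, $\dot p_s$, $J_s$ has a derivative in $s$ that is
jointly continuous in $(s,t)$. At $s=0$, the derivative of $J_s$ is $G_1$.
That of $p_s$ is a $\CC^1$ function $\xi$, and that of $\dot p_s$ is
$\dot\xi$, because $\phi_3$ is $\CC^2$. Differentiating at $s=0$, and using
$H_v=0$ and $\partial H/\partial w=f(q,u,t)=\dot J_0$, we find
\[
(\xi\cdot J_0+p\cdot G_1)(t)
=\int_a^t\big[\dot\xi\cdot J_0+\dot p\cdot G_1+P_0\cdot g
+\dot J_0\cdot\xi\big]\,d\tau .
\]
The terms containing $\xi$ cancel. Since
$(p\cdot G_1)(t)-\int_a^t\dot p\cdot G_1\,d\tau=\int_a^tG_0\cdot p\,d\tau$,
what remains is \eqref{eq:infinitesimal}.
\end{proof}

Equality \eqref{eq:infinitesimal} is the integrated form of the identity of
Frederico and Torres \cite{FT}. Conservation laws in integral form appear in
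\cite{AKPS}, and the series comes from the transfer formula of Bourdin,
Cresson and Greff \cite{BCG}.

\begin{thebibliography}{99}

\bibitem{Agrawal}
O.~P. Agrawal, A general formulation and solution scheme for fractional
optimal control problems, \emph{Nonlinear Dynam.} 38 (2004), 323--337.

\bibitem{AKPS}
T.~M. Atanackovi\'c, S.~Konjik, S.~Pilipovi\'c and S.~Simi\'c, Variational
problems with fractional derivatives: invariance conditions and N\"other's
theorem, \emph{Nonlinear Anal.} 71 (2009), 1504--1517.

\bibitem{BB}
M.~Bergounioux and L.~Bourdin, Pontryagin maximum principle for general
Caputo fractional optimal control problems with Bolza cost and terminal
constraints, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), article 35.

\bibitem{Bielecki}
A.~Bielecki, Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov
dans la th\'eorie des \'equations diff\'erentielles ordinaires,
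\emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

\bibitem{Bourdin}
L.~Bourdin, A class of fractional optimal control problems and fractional
Pontryagin's systems. Existence of a fractional Noether's theorem,
arXiv:1203.1422 (2012).

\bibitem{BCG}
L.~Bourdin, J.~Cresson and I.~Greff, A continuous/discrete fractional
Noether's theorem, arXiv:1203.1206 (2012).

\bibitem{DK}
T.~S. Doan and P.~E. Kloeden, Semi-dynamical systems generated by autonomous
Caputo fractional differential equations, arXiv:1905.09159 (2019).

\bibitem{FT}
G.~S.~F. Frederico and D.~F.~M. Torres, Fractional optimal control in the
sense of Caputo and the fractional Noether's theorem, arXiv:0712.1844 (2007).

\bibitem{GM}
J.~J. Gasimov and N.~I. Mahmudov, Necessary first and second order optimality
conditions for a fractional order differential equation with state delay,
arXiv:2401.13813 (2024).

\bibitem{Gomoyunov}
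M.~Gomoyunov, On representation formulas for solutions of linear differential
equations with Caputo fractional derivatives, arXiv:1908.08319 (2019).

\bibitem{JP}
Z.~D. Jelicic and N.~Petrovacki, Optimality conditions and a solution scheme
for fractional optimal control problems, \emph{Struct. Multidiscip. Optim.}
38 (2009), 571--581.

\bibitem{KST}
A.~A. Kilbas, H.~M. Srivastava and J.~J. Trujillo, \emph{Theory and
Applications of Fractional Differential Equations}, Elsevier, Amsterdam, 2006.

\bibitem{NT}
F.~Nda\"irou and D.~F.~M. Torres, Weak Pontryagin's maximum principle for
optimal control problems involving a general analytic kernel,
arXiv:2109.02136 (2021).

\bibitem{Rozonoer}
L.~I. Rozonoer, L.~S. Pontryagin's maximum principle in the theory of optimum
systems, I, \emph{Automat. Remote Control} 20 (1959), 1288--1302.

\bibitem{SKM}
S.~G. Samko, A.~A. Kilbas and O.~I. Marichev, \emph{Fractional Integrals and
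Derivatives}, Gordon and Breach, Yverdon, 1993.

\bibitem{YM23}
Sh.~Sh. Yusubov and E.~N. Mahmudov, Necessary optimality conditions for
quasi-singular controls for systems with Caputo fractional derivatives,
\emph{Arch. Control Sci.} 33 (2023), 463--496.

\bibitem{YM24}
Sh.~Sh. Yusubov and E.~N. Mahmudov, Pontryagin's maximum principle for the
Roesser model with a fractional Caputo derivative, \emph{Arch. Control Sci.}
34 (2024), 271--300.

\end{thebibliography}

\end{document}
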